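# Hellinger risk of unconstrained bandwidth matrix selectors for Gaussian kernel density estimation in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study full bandwidth matrices for Gaussian kernel density estimators under mean squared Hellinger error, in arbitrary dimension $d$. A two-fold cross-validation selector is shown to come within an absolute constant factor of the best fixed matrix, for every density, every $d$ and every sample size $n\ge2$. Whatever the density, no fixed matrix gives the classical estimator a risk below $cn^{-4/(d+4)}$. This barrier can be passed if the selector may also apply an affine map to the kernel centres. Independent normal components of the data are then smoothed out at a total cost of $O(d^2n^{-1}\log n)$. The resulting estimator is minimax within a factor $C\log n$, simultaneously over all classes defined by bounds on the eigenvalues of the Fisher information matrix relative to a normal law. For a sphered two-component normal mixture it is consistent when $d^2\log n=o(n)$, whereas diagonal matrices and the classical estimator both need $n$ exponential in $d$. No computationally efficient algorithm is claimed.

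*AMS subject classifications:* 62G07; 62G20; 62C20

*Keywords:* Cross-validation; Curse of dimensionality; Fisher information; Gaussian kernel; Hellinger distance; Minimax

## 1. Introduction

The bandwidth matrix of a multivariate kernel density estimator sets both the size and the orientation of the kernel. Wand and Jones [25] showed that much can be lost by taking it to be diagonal, even after sphering, and there is now a substantial theory of selectors for full matrices. See [5] for an account. Duong and Hazelton [13] derived relative rates of convergence for plug-in and biased cross-validation selectors of this kind. They closed by doubting that full matrices are of use beyond three or four dimensions, for two reasons: there are $d(d+1)/2$ entries to choose, and the estimator itself suffers from the curse of dimensionality.

Asymptotics in a fixed dimension cannot settle either point. Stone's theorem [23] on the optimality of cross-validation concerns diagonal matrices and bounded densities. The oracle inequality of Varet et al. [24] allows a finite set of full matrices, again for bounded densities. Devroye and Lugosi [9] have $L_1$ selectors for all densities, with a remainder of order $(n^{-1}\log n)^{1/2}$ in fixed dimension. Biroli and Mézard [3] let $d$ grow, and work with exponentially large samples.

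An example shows what is at stake. Let $0<\sigma<1$ and $u=d^{-1/2}(1,\dots,1)^T$, and consider the mixture

$$\tfrac12N(\mu,\mathbf I-\mu\mu^T)+\tfrac12N(-\mu,\mathbf I-\mu\mu^T),\qquad \mu=(1-\sigma^2)^{1/2}u. \tag{1}$$

Its covariance matrix is the identity, so sphering achieves nothing. After rescaling the axes, the bivariate density in Fig. 1 of [13] has this form with $\sigma^2\approx0.05$ and $u\approx(0.73,-0.69)^T$. We shall see that a Gaussian kernel estimator can estimate (1) consistently when $d^2\log n=o(n)$. It needs a full bandwidth matrix and the freedom to move the kernel centres by an affine map. If either is withheld then the sample size must be exponential in $d$.

This paper addresses both of the doubts above, for Gaussian kernels and mean squared Hellinger error.

- For the classical estimator, selecting all the entries of the matrix costs at most an absolute constant factor, for every density, sample size and dimension. However, no fixed matrix escapes the curse for any density (Theorem 1).
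- With affine recentring, the same selector performs as well as a $k$-variate estimator, up to a constant factor and an additive $O(d^2n^{-1}\log n)$. Here $k$ is the number of non-Gaussian directions. For a fixed density with $k\ge1$, no non-random tuning improves on the rate $n^{-4/(k+4)}$ (Theorem 2).
- No direction need be exactly normal. Over any class defined by eigenvalue bounds on the relative Fisher information matrix, the recentred estimator is minimax within a factor $C\log n$, where $C$ is absolute (Theorem 3).

Several ideas come from earlier work. Our criterion uses the $\rho$-estimation statistic of Baraud and Birgé [1]. Birgé et al. [2] combined robust tests with cross-validation, and bounded the Hellinger risk of univariate kernel estimators. Shrinking the kernel centres is the variance correction studied by Jones [17], who also examined its normal limit at large bandwidths [18]. Large bandwidths are known to remove irrelevant predictors in conditional problems [7,14,21].

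For unconditional densities, the closest result is that of Samarov and Tsybakov [22]. They obtained $k$-variate rates by aggregation, in fixed dimension, for a known normal density multiplied by a function of $k$ linear forms. See [4] for the related non-Gaussian component model and [6] for kernel estimation in factor models. The Fisher information matrix has been used for projection pursuit [16] and to bound the error of low-dimensional approximations [8,26]. To our knowledge, neither the dimension-free efficiency of Theorem 1 nor the estimation theory of Theorem 3 has been obtained before.

Section 2 defines the selector and proves a general bound, Lemma 1. Sections 3–5 contain Theorems 1–3. Section 6 returns to example (1), and Section 7 discusses what remains open.

## 2. Bandwidth matrix selection

Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of a vector $X$ with density $f$ on $\mathbb R^d$. Write $\phi_{\mathbf H}$ for the $N(0,\mathbf H)$ density and $\phi=\phi_{\mathbf I}$. We consider

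$$\hat f(x;\theta)=n^{-1}\sum_{i=1}^n\phi_{\mathbf H}(x-b-\mathbf BX_i),\qquad\theta=(b,\mathbf B,\mathbf H), \tag{2}$$

where $b\in\mathbb R^d$, $\mathbf B$ is any $d\times d$ matrix and $\mathbf H$ is positive-definite. The set $\Theta_0$ of triples $(0,\mathbf I,\mathbf H)$ gives the *classical* estimator. The set $\Theta_1$ of all triples gives the *recentred* estimator.

The squared Hellinger distance and the risk are

$$h^2(f,g)=\tfrac12\int(\sqrt f-\sqrt g)^2,\qquad R_n(\theta)=\mathbb E\,h^2(\hat f(\cdot;\theta),f).$$

Recall that $h^2\le1$, that $h^2$ is convex, and that $\mathrm{TV}(f,g)=\frac12\int|f-g|\le\sqrt2\,h(f,g)$. Invertible affine changes of coordinates preserve these distances and both families of estimators. The letters $C$ and $c$ denote positive absolute constants. In particular they do not depend on $f$, $n$ or $d$.

Split the sample into two folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $a=1,2$, let $\hat f_a$ be the estimator (2) computed from fold $a$. Put

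$$\psi(t)=\frac{\sqrt t-1}{\sqrt t+1}=\tanh\left(\tfrac14\log t\right),$$

and let $S_a(\theta,\theta')$ be the average of $\psi\{\hat f_a(X_j;\theta')/\hat f_a(X_j;\theta)\}$ over the points $X_j$ of the other fold. This is a damped cross-validated log-likelihood ratio. Given a non-empty, non-random set $\Theta\subseteq\Theta_1$, define

$$\mathrm{CV}(\theta)=\sup_{\theta'\in\Theta}S_1(\theta,\theta')+\sup_{\theta'\in\Theta}S_2(\theta,\theta').$$

The *selector over* $\Theta$ is any measurable $\hat\theta\in\Theta$ with $\mathrm{CV}(\hat\theta)\le\inf_\Theta\mathrm{CV}+n^{-1}$. All these functions are continuous, so such a choice can be made within a countable dense subset of $\Theta$. The final estimate $\hat f(\cdot;\hat\theta)$ uses the whole sample, and we denote its risk by

$$R_n^{\mathrm{CV}}(\Theta)=\mathbb E\,h^2(\hat f(\cdot;\hat\theta),f).$$

**Lemma 1.** *For every density $f$ and every $\Theta$,*

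$$R_n^{\mathrm{CV}}(\Theta)\le C\Big\{\inf_{\theta\in\Theta}R_n(\theta)+\frac{d^2\log n}{n}\Big\}.$$

**Proof.** Fix $\theta_0\in\Theta$ and condition on fold $a$. Write

$$g_\theta=\psi\{\hat f_a(\cdot;\theta)/\hat f_a(\cdot;\theta_0)\},\qquad h_a(\theta)=h(\hat f_a(\cdot;\theta),f).$$

Let $P$ be the law of $X$, and let $P_m$ be the empirical law of the other fold, which has $m\ge n/3$ points.

*Moments.* Let $s$, $v_0$ and $v$ be the square roots of $f$, $\hat f_a(\cdot;\theta_0)$ and $\hat f_a(\cdot;\theta)$. With $w=(v_0+v)/2$ we have $g_\theta=(v-v_0)/(2w)$, and

$$\int g_\theta w^2=0,\qquad 2\int g_\theta w(s-w)=h_a^2(\theta_0)-h_a^2(\theta),\qquad\int(s-w)^2\le\tfrac32h_a^2(\theta_0)+\tfrac34h_a^2(\theta).$$

Expanding $s^2=\{w+(s-w)\}^2$ gives the first bound below. The second follows from $s^2\le2w^2+2(s-w)^2$ and the parallelogram law:

$$Pg_\theta\le\tfrac52h_a^2(\theta_0)-\tfrac14h_a^2(\theta),\qquad Pg_\theta^2\le2h_a^2(\theta_0)+2h_a^2(\theta). \tag{3}$$

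*Covering.* Fix points $x_1,\dots,x_m$. For $X_i$ in fold $a$ put

$$t_{ij}(\theta)=\phi_{\mathbf H}(x_j-b-\mathbf BX_i)/\hat f_a(x_j;\theta_0),$$

so that $g_\theta(x_j)$ is $\psi$ of the average of $t_{ij}(\theta)$ over $i$. Now $\log\phi_{\mathbf H}(x-b-\mathbf By)$ is a quadratic polynomial in $(x,y)$, with $D=(d+1)(2d+1)$ coefficients. Each of the at most $n^7$ conditions

$$t_{ij}(\theta)\ge\ell n^{-2},\qquad \ell=1,\dots,n^5,$$

places the coefficient vector in a half-space of $\mathbb R^D$. These conditions therefore divide $\Theta$ into at most $N=(n^7+1)^D$ classes, and $\log N\le Cd^2\log n$.

Take $\theta,\theta'$ in one class and fix $j$. If some $t_{ij}$ is at least $n^3$, then both $g_\theta(x_j)$ and $g_{\theta'}(x_j)$ lie in $[1-2/n,1]$. Otherwise $|t_{ij}(\theta)-t_{ij}(\theta')|\le n^{-2}$ for all $i$, and we use $|\psi(t)-\psi(t')|\le2|t-t'|^{1/2}$. In both cases $|g_\theta(x_j)-g_{\theta'}(x_j)|\le2/n$.

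*Uniform deviations.* We use the offset symmetrization of [20]. Let $\mathcal G$ be either $\{g_\theta\}$ or $\{g_\theta^2\}$, and let $0<\eta\le\frac12$. Introducing an independent sample and random signs $\varepsilon_j$ gives

$$\begin{aligned}\mathbb E\sup_{g\in\mathcal G}\{(P_m-P)g-\eta(P_m+P)g^2\}&\le2\,\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_j\{\varepsilon_jg(X_j)-\eta g^2(X_j)\}\\&\le\frac{\log N}{\eta m}+\frac{16}n.\end{aligned}$$

The last step takes one representative of each class, and uses $\mathbb E\exp\{2\eta\sum_j(\varepsilon_jz_j-\eta z_j^2)\}\le1$ for fixed reals $z_j$. The suprema are non-negative because $g_{\theta_0}=0$.

Taking $\eta=\frac12$ for the squares gives $P_mg_\theta^2\le3Pg_\theta^2+\xi$ for all $\theta$, where $\xi\ge0$ and $\mathbb E\xi\le Cd^2n^{-1}\log n$. Now take $\eta=\frac1{64}$ for $\{g_\theta\}$ and apply (3). For all $\theta\in\Theta$,

$$S_a(\theta_0,\theta)=P_mg_\theta\le Pg_\theta+\tfrac1{16}Pg_\theta^2+\xi_a\le3h_a^2(\theta_0)-\tfrac18h_a^2(\theta)+\xi_a, \tag{4}$$

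where $\mathbb E\xi_a\le Cd^2n^{-1}\log n$.

*The selector.* Since $S_a$ is antisymmetric,

$$-\sum_aS_a(\theta_0,\hat\theta)\le\mathrm{CV}(\hat\theta)\le\mathrm{CV}(\theta_0)+n^{-1}.$$

Apply (4) at both ends. As $\hat f$ is a convex combination of $\hat f_1$ and $\hat f_2$,

$$h^2(\hat f(\cdot;\hat\theta),f)\le\sum_ah_a^2(\hat\theta)\le48\sum_ah_a^2(\theta_0)+16\sum_a\xi_a+8n^{-1}.$$

It remains to compare one fold with the whole sample at $\theta_0$. Let $\bar f=\mathbb E\hat f$, and let $F$ be the conditional mean of $\hat f$ given fold $a$. By convexity, $\mathbb Eh^2(F,f)$ and $h^2(\bar f,f)$ are at most $R_n(\theta_0)$. Also $F=\varrho\hat f_a+(1-\varrho)\bar f$ with $\varrho\ge\frac13$, so pointwise

$$\big|F^{1/2}-\bar f^{1/2}\big|=\frac{\varrho\,|\hat f_a-\bar f|}{F^{1/2}+\bar f^{1/2}}\ge\tfrac16\big|\hat f_a^{1/2}-\bar f^{1/2}\big|.$$

Hence $h_a(\theta_0)\le6h(F,f)+7h(\bar f,f)$, and $\mathbb Eh_a^2(\theta_0)\le169R_n(\theta_0)$. □

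## 3. Efficiency of the selector for the classical estimator

**Theorem 1.** *For every $d\ge1$, every $n\ge2$ and every density $f$ on $\mathbb R^d$:*

(i) $\inf_{\Theta_0}R_n(\theta)\ge c\,n^{-4/(d+4)}$.

(ii) $R_n^{\mathrm{CV}}(\Theta_0)\le C\inf_{\Theta_0}R_n(\theta)$.

**Remark 1.** Part (ii) has no remainder term and no condition of smoothness, boundedness or moments. The selector searches the whole positive-definite cone. In particular, in no dimension is it worse than the best fixed diagonal matrix by more than the factor $C$.

**Remark 2.** Part (i) is a non-asymptotic version, uniform in $d$, of the univariate $L_1$ bound of Devroye and Penrod [11]. The use of a universal lower bound to absorb a remainder follows [9].

The proof rests on a lemma that we shall use again in Section 4. Given $\theta\in\Theta_1$, call $x$ and $x'$ *neighbours* if $\|\mathbf H^{-1/2}\mathbf B(x-x')\|\le4\sqrt d$. Let $\omega(x)$ be the probability that $X$ is a neighbour of $x$.

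**Lemma 2.** *Suppose that $0\le q\le f$, $\int q\ge\frac12$ and $\int q\,\omega\le\beta$, where $0<\beta\le\frac18$. Then*

$$\mathbb E\,\mathrm{TV}(\hat f(\cdot;\theta),f)\ge c(1+n\beta)^{-1/2}.$$

**Proof.** Let $K_i=\phi_{\mathbf H}(\cdot-b-\mathbf BX_i)$, and let primes refer to an independent sample. By Markov's inequality, $K_i$ gives mass at least $\frac34$ to

$$E_i=\{x:\|\mathbf H^{-1/2}(x-b-\mathbf BX_i)\|\le2\sqrt d\}.$$

If $X_i$ and $X_i'$ are not neighbours then $E_i$ and $E_i'$ are disjoint, so $\int_{E_i}|K_i-K_i'|\ge\frac12$.

Let $N_i$ count the neighbours of $X_i$ among $X_1,\dots,X_n$, including itself. Points whose ellipsoids meet are neighbours, so $\sum_{i:x\in E_i}N_i^{-1}\le1$ for each $x$. By the Cauchy–Schwarz inequality,

$$\Big\{\sum_i(K_i-K_i')^2\Big\}^{1/2}\ge\sum_iN_i^{-1/2}\,1_{E_i}\,|K_i-K_i'|.$$

The differences $K_i-K_i'$ are independent and symmetric. Khintchine's inequality, followed by Jensen's inequality conditionally on $X_i$, gives

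$$\begin{aligned}4\,\mathbb E\,\mathrm{TV}(\hat f,f)\ge\mathbb E\int|\hat f-\hat f'|&\ge\frac1{\sqrt3\,n}\,\mathbb E\int\Big\{\sum_i(K_i-K_i')^2\Big\}^{1/2}\\&\ge\frac1{2\sqrt3}\,\mathbb E\,\frac{1-\omega(X)}{\{1+n\omega(X)\}^{1/2}}.\end{aligned}$$

Finally $\int_{\{\omega>4\beta\}}q\le\frac14$, so $\omega(X)\le4\beta\le\frac12$ with probability at least $\frac14$. □

**Proof of Theorem 1.** Fix $\theta=(0,\mathbf I,\mathbf H)$ and put $\Delta=\mathbb E\,\mathrm{TV}(\hat f,f)$, so that $R_n(\theta)\ge\Delta^2/2$. By convexity, $\Delta\ge\mathrm{TV}(f*\phi_{\mathbf H},f)>0$. We may assume that $\Delta$ is below a small absolute constant, since otherwise (i) is immediate.

Let $m=\lfloor1/(2\Delta)\rfloor\ge1/(4\Delta)$. Convolution does not increase total variation, so $\mathrm{TV}(f*\phi_{m\mathbf H},f)\le m\Delta\le\frac12$. Thus $q=\min(f,f*\phi_{m\mathbf H})$ has mass at least $\frac12$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence, with $Z\sim N(0,\mathbf I)$,

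$$\int q\,\omega\le\sup_y\mathbb P\big(\|y+\sqrt m\,Z\|\le4\sqrt d\big)\le(16e/m)^{d/2}\le(64e\Delta)^{d/2}\le\tfrac18.$$

Lemma 2 gives $\Delta^2+n\Delta^2(64e\Delta)^{d/2}\ge c$. Since $\Delta$ is small, it follows that $n(64e\Delta)^{(d+4)/2}\ge c/2$. This proves (i).

For (ii), by Lemma 1 and (i) it is enough to show that $\min(1,d^2n^{-1}\log n)\le Cn^{-4/(d+4)}$. If $\log n\le d+4$ then $n^{-4/(d+4)}\ge e^{-4}$. Otherwise $d^2\log n\le\log^3n\le Cn^{1/5}\le Cn^{d/(d+4)}$. □

## 4. Rates of convergence for the recentred estimator

The *non-Gaussian dimension* of $f$ is the least $k\in\{0,\dots,d\}$ for which some invertible affine image of $X$ has a density of the form

$$g(x_1,\dots,x_k)\,\phi(x_{k+1},\dots,x_d). \tag{5}$$

Write $R_n^g(\mathbf G)$ for the risk of the classical $k$-variate estimator with bandwidth matrix $\mathbf G$, based on $n$ observations from $g$.

**Theorem 2.** *Let $f$ have non-Gaussian dimension $k\ge1$, with $g$ as in* (5).

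(i) *For every $n\ge2$, $\ R_n^{\mathrm{CV}}(\Theta_1)\le C\{\inf_{\mathbf G}R_n^g(\mathbf G)+d^2n^{-1}\log n\}$.*

(ii) *For fixed $f$, $\ \liminf_{n\to\infty}n^{4/(k+4)}\inf_{\Theta_1}R_n(\theta)>0$.*

**Remark 1.** The selector is not told $k$ or the affine map in (5). By Theorem 1(i) applied to $g$, the second term in (i) can be dropped when $d^2\log n\le n^{k/(k+4)}$.

**Remark 2.** The rate in (ii) is attained. Suppose that $g$ is twice continuously differentiable and that $\Psi=\int(\operatorname{tr}D^2g)^2/g<\infty$. For $g_t=g*\phi_{t\mathbf I}$, the heat equation and the Cauchy–Schwarz inequality give $\int(\partial_t\sqrt{g_t})^2\le\Psi/16$. The estimator with $\mathbf G=t\mathbf I$ has mean $g_t$ and variance at most $n^{-1}(2\pi t)^{-k/2}g_t$. Hence

$$R_n^g(t\mathbf I)\le\tfrac1{16}\Psi t^2+\int\min\{2g_t,\ n^{-1}(2\pi t)^{-k/2}\}. \tag{6}$$

If $g$ has compact support, this is $O(n^{-4/(k+4)})$ at $t=n^{-2/(k+4)}$.

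**Proof of Theorem 2.** In the coordinates of (5), take $b=0$, $\mathbf B=\operatorname{diag}(\mathbf I_k,\mathbf 0)$ and $\mathbf H=\operatorname{diag}(\mathbf G,\mathbf I_{d-k})$. Then $R_n(\theta)=R_n^g(\mathbf G)$, and (i) follows from Lemma 1.

For (ii), associate with $\theta$ the Markov transition $x\mapsto b+\mathbf Bx+Z$, where $Z\sim N(0,\mathbf H)$ is independent noise. It takes $f$ to $\mathbb E\hat f(\cdot;\theta)$. We need the following fact.

(∗) If a sequence of transitions moves $f$ by $o(1)$ in total variation, then its parameters are bounded. Any limit point, in which $\mathbf H$ may be singular, leaves $f$ invariant.

To see this, let $\varphi$ be the characteristic function of $X$. Eventually $|\varphi(\mathbf B^Tt)|\exp(-t^T\mathbf Ht/2)\ge\frac12$ for all $t$ in a fixed ball about the origin. Since $\varphi$ vanishes at infinity, $\mathbf B$ and $\mathbf H$ are bounded. Tightness then bounds $b$, and invariance follows by taking weak limits.

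Suppose that (ii) fails. Along a subsequence there are then $\theta_n=(b_n,\mathbf B_n,\mathbf H_n)$ and $\Delta_n>0$ with

$$\mathbb E\,\mathrm{TV}(\hat f(\cdot;\theta_n),f)\le\Delta_n=o(n^{-2/(k+4)}). \tag{7}$$

Let $s_n$ be the $k$th smallest eigenvalue of $\mathbf H_n$. We claim that $s_n=O(\Delta_n)$.

If not, then along a further subsequence there are integers $m_n$ with $m_n\Delta_n\to0$ and $m_ns_n\to\infty$. The $j$th iterate of the transition moves $f$ by at most $j\Delta_n$. It has linear part $\mathbf B_n^j$ and noise covariance $\sum_{l<j}\mathbf B_n^l\mathbf H_n(\mathbf B_n^l)^T$. By (∗) this covariance is bounded at $j=m_n$. Now $\mathbf H_n\succeq s_n\boldsymbol\Pi_n$ for an orthogonal projection $\boldsymbol\Pi_n$ of rank $d-k+1$. Hence some $l_n<m_n$ satisfies

$$\|\mathbf B_n^{l_n}\boldsymbol\Pi_n\|^2=O\{(m_ns_n)^{-1}\}\to0.$$

Applying (∗) to the $l_n$th iterates gives a transition that leaves $f$ invariant and whose linear part has rank at most $k-1$.

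In suitable coordinates, $X$ is therefore distributed as $(U+Z_1,Z_2)$, where $U\in\mathbb R^{k-1}$ is independent of the normal vector $(Z_1,Z_2)$. Here $Z_2$ is non-degenerate because $X$ has a density. Subtracting the regression of $Z_1$ on $Z_2$ from the first block makes the two blocks independent. This contradicts the minimality of $k$ and proves the claim.

Let the columns of $\mathbf V_n$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $\mathbf H_n$. The $k$ singular values of $\mathbf V_n^T\mathbf B_n$ are eventually bounded away from zero. Otherwise there would be unit vectors $v_n$ with $\mathbf B_n^Tv_n\to0$ and $v_n^T\mathbf H_nv_n\to0$ along a subsequence, and (∗) would make a projection of $X$ constant.

Neighbours $x,x'$ satisfy $\|\mathbf V_n^T\mathbf B_n(x-x')\|\le4\sqrt{ds_n}$. So the neighbours of any point occupy volume $O(\Delta_n^{k/2})$ within a fixed ball. Choose a bounded $q\le f$ with bounded support and mass at least $\frac12$. Then $\int q\,\omega=O(\Delta_n^{k/2})$, and Lemma 2 gives $\Delta_n^2+O(n\Delta_n^{(k+4)/2})\ge c$. This contradicts (7). □

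## 5. Minimax rates in arbitrary dimension

Exact normality in most directions is a strong requirement, and we now replace it by a quantitative one. Let $\gamma$ be the standard normal measure, $\|\cdot\|_\gamma$ the norm of $L_2(\gamma)$, and $p=f/\phi$. If $\sqrt p$ has a weak gradient in $L_2(\gamma)$, define the relative Fisher information matrix

$$\mathbf J=4\int(\nabla\sqrt p)(\nabla\sqrt p)^T\,d\gamma.$$

When $f$ has mean zero and identity covariance, $\mathbf J=\int\nabla f\,\nabla f^T/f-\mathbf I$, the excess over the Cramér–Rao bound.

For $\lambda_1\ge\dots\ge\lambda_d\ge0$, let $\mathcal F(\lambda)$ be the class of densities having an invertible affine image for which the $i$th largest eigenvalue of $\mathbf J$ is at most $\lambda_i$, for every $i$. Define $\delta_n>0$ and an effective dimension $k_n$ by

$$\prod_{i=1}^d\Big(1+\frac{\lambda_i}{\delta_n}\Big)=n\delta_n,\qquad k_n=\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\delta_n}. \tag{8}$$

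The equation has a unique root by monotonicity. Since $x/(1+x)\le\log(1+x)$, we have $k_n\le\log(n\delta_n)$.

**Theorem 3.** *For every $d\ge1$, $n\ge2$ and $\lambda$:*

(i) $\displaystyle\sup_{f\in\mathcal F(\lambda)}R_n^{\mathrm{CV}}(\Theta_1)\le C\min\Big\{1,\ (1+k_n)\delta_n+\frac{d^2\log n}n\Big\}.$

(ii) *Every estimator $\tilde f$ that is a probability density satisfies*

$$\sup_{f\in\mathcal F(\lambda)}\mathbb E\,h^2(\tilde f,f)\ge c\min\Big\{1,\ \delta_n+\frac{d^2}n\Big\}.$$

*In particular, the selector over $\Theta_1$ is minimax within a factor $C\log n$ over all these classes simultaneously.*

**Remark 1.** Suppose that $k$ of the $\lambda_i$ equal a fixed positive number and the rest vanish, with $k$ fixed. Then $\delta_n\asymp n^{-1/(k+1)}$ and $k_n\le k$. The two bounds have the same order whenever $d^2\log n=O(n^{k/(k+1)})$. The exponent differs from that of Section 4 because the class imposes only one derivative and two moments.

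**Remark 2.** If the $\lambda_i$ are the first $d$ terms of a fixed summable sequence, then $\delta_n\to0$ and $k_n\delta_n\le\sum_i\min(\lambda_i,\delta_n)\to0$, uniformly in $d$. The estimator is then uniformly consistent provided only that $d^2\log n=o(n)$. By (ii), no estimator is uniformly consistent unless $d^2=o(n)$.

**Remark 3.** If $\lambda_i=e^{-ai}$ with $a>0$ fixed, and $\log n\le d\le n^{1/3}$, then (8) gives $\log(1/\delta_n)\sim(2a\log n)^{1/2}$. Both bounds are $\exp[-\{1+o(1)\}(2a\log n)^{1/2}]$. In these dimensions the risk of the classical estimator with any fixed matrix stays bounded away from zero, by Theorem 1(i).

Two lemmas are needed. The first plays the part of the usual asymptotic bias–variance expansion, but holds for all $n$ and $d$. It concerns the variance-corrected estimator, and its truncation step is in the style of soft covering arguments [15].

**Lemma 3.** *Suppose that $\mathbf J$ exists. If $\mathbf 0\prec\mathbf H\preceq\mathbf I$ and $\theta=(0,(\mathbf I-\mathbf H)^{1/2},\mathbf H)$, then*

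$$R_n(\theta)\le4\operatorname{tr}(\mathbf H\mathbf J)+6\,n^{-1}|\mathbf H|^{-1}.$$

**Proof.** Rotate so that $\mathbf H$ is diagonal. Put $a_i=(1-H_{ii})^{1/2}$ and $\tau=\operatorname{tr}(\mathbf{HJ})$. Let $e_\alpha$ be the orthonormal Hermite polynomials, indexed by multi-indices $\alpha$. Mehler's formula states that

$$M(x,y)=\frac{\phi_{\mathbf H}(x-(\mathbf I-\mathbf H)^{1/2}y)}{\phi(x)}=\sum_\alpha a^\alpha e_\alpha(x)e_\alpha(y).$$

Thus $Tv(x)=\int M(x,y)v(y)\,d\gamma(y)$ is a symmetric Markov operator, and

$$\iint M^2\,d\gamma\,d\gamma=\sum_\alpha a^{2\alpha}=|\mathbf H|^{-1}. \tag{9}$$

The estimator of $p$ is $\hat p=\hat f/\phi=n^{-1}\sum_iM(\cdot,X_i)$, with mean $Tp>0$.

Write $\sqrt p=\sum_\alpha c_\alpha e_\alpha$, so that $\sum_\alpha c_\alpha^2=1$ and $4\sum_\alpha\alpha_ic_\alpha^2=J_{ii}$. Since $1-a^\alpha\le1-a^{2\alpha}\le\sum_i\alpha_iH_{ii}$,

$$1-\int\sqrt p\;T\sqrt p\;d\gamma\le1-\|T\sqrt p\|_\gamma^2\le\tau/4. \tag{10}$$

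Jensen's inequality gives $\sqrt{Tp}\ge T\sqrt p$, and therefore

$$\|\sqrt{Tp}-\sqrt p\|_\gamma^2\le\tau/2. \tag{11}$$

Now truncate the estimator, setting

$$\tilde p(x)=n^{-1}\sum_iM(x,X_i)\,1\{p(X_i)\le4Tp(x)\},\qquad r=Tp-\mathbb E\tilde p.$$

If $p(y)>4Tp(x)$ then $\sqrt{p(y)}>2(T\sqrt p)(x)$, and so $p(y)\le4\{\sqrt{p(y)}-(T\sqrt p)(x)\}^2$. Integrating against $M(x,y)\,d\gamma(y)$ shows that $r\le4\{Tp-(T\sqrt p)^2\}$. By (10), $\int r\,d\gamma\le\tau$. As $0\le\tilde p\le\hat p$,

$$\mathbb E\|\sqrt{\hat p}-\sqrt{\tilde p}\|_\gamma^2\le\int r\,d\gamma\le\tau. \tag{12}$$

The truncation also ensures that

$$\operatorname{Var}\tilde p(x)\le4n^{-1}Tp(x)\int M^2(x,y)\,d\gamma(y).$$

Using $0\le r\le Tp$ and (9),

$$\mathbb E\|\sqrt{\tilde p}-\sqrt{Tp}\|_\gamma^2\le\int\frac{r^2+\operatorname{Var}\tilde p}{Tp}\,d\gamma\le\tau+4n^{-1}|\mathbf H|^{-1}. \tag{13}$$

Finally, $2R_n(\theta)$ is at most three times the sum of the bounds (11)–(13). □

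**Lemma 4.** *There are absolute constants $N_0$ and $c_0>0$ with the following property. Let $W$ be a subspace of $L_2(\gamma)$ of finite dimension $N\ge N_0$, orthogonal to the constants, and let $0<\kappa\le\min(1,c_0N/n)$. For unit vectors $w\in W$ put*

$$p_w=(1+\sqrt\kappa\,w)^2/(1+\kappa).$$

*Then every estimator has risk at least $c\kappa$ at one of the densities $p_w\phi$.*

**Proof.** Draw $w$ uniformly from the unit sphere of $W$. Let $\rho^2$ be the average of the squares of an orthonormal basis, so that $\int\rho^2d\gamma=1$. For fixed $x$, $w(x)$ is distributed as $\rho(x)\zeta$, where $\zeta/\sqrt N$ is one coordinate of a uniform unit vector. The variable $\zeta$ is symmetric, with $\mathbb E\zeta^2=1$, $\operatorname{Var}\zeta^2\le2$ and density at most 1.

The mean of $p_w$ is $\bar p=(1+\kappa\rho^2)/(1+\kappa)$, and

$$\operatorname{Var}p_w\le\frac{4\kappa\rho^2+2\kappa^2\rho^4}{(1+\kappa)^2}\le4\kappa\rho^2\,\bar p.$$

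The mean $\chi^2$ divergence of $p_w$ from $\bar p$ is thus at most $4\kappa$. This also bounds the mean Kullback–Leibler divergence, so the mutual information between $w$ and the sample is at most $4n\kappa$.

Fix a density $q$ with respect to $\gamma$ and let $F_q(w)=\|\sqrt q-\sqrt{p_w}\|_\gamma$. For $t>0$ the variable $|1+t\zeta|$ has density at most $2/t$, and hence variance at least $t^2/48$. It follows that

$$\mathbb EF_q^2\ge\int\operatorname{Var}\sqrt{p_w}\,d\gamma\ge\kappa/96.$$

Also $F_q$ is $\sqrt\kappa$-Lipschitz, so concentration on the sphere [19] gives

$$\mathbb P(|F_q-\mathbb EF_q|\ge t\sqrt\kappa)\le2\exp(-cNt^2).$$

For $N_0$ large this implies $\mathbb EF_q\ge\sqrt\kappa/10$ and $\mathbb P(F_q\le\sqrt\kappa/20)\le e^{-c_1N}$, with $c_1>0$ absolute.

Now let $q\phi$ be the estimator. The event $\{F_q(w)\le\sqrt\kappa/20\}$ would have probability at most $e^{-c_1N}$ if the sample were independent of $w$. By the data processing form of Fano's inequality, its actual probability is at most $(4n\kappa+\log2)/(c_1N)$. This is at most $\frac12$ for suitable $N_0$ and $c_0$. The Bayes risk is therefore at least $\kappa/1600$. □

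**Proof of Theorem 3.** For (i), use the coordinates in the definition of $\mathcal F(\lambda)$ and apply Lemma 3 with

$$\mathbf H=(\mathbf I+\mathbf J/\delta_n)^{-1}. \tag{14}$$

By (8), $\operatorname{tr}(\mathbf{HJ})\le k_n\delta_n$ and $n^{-1}|\mathbf H|^{-1}\le\delta_n$. Lemma 1 completes this part.

For (ii), note that $\mathcal F(\lambda)$ contains every normal density. The minimax expected total variation error over the $d$-variate normal densities is at least $c\min(1,d/\sqrt n)$ [10, Corollary 1.2]. This gives the lower bound $c\min(1,d^2/n)$.

It remains to prove the lower bound $c\delta$, where $\delta=\min(\delta_n,1)$. We may assume that $n\delta$ exceeds a large absolute constant, since otherwise the previous bound suffices. Put $\nu_i=4\lambda_i/\delta$, so that $\prod_i(1+\nu_i/4)\ge n\delta$. We construct a space of polynomials from two kinds of factor.

For each $i$ with $\nu_i\ge1$, take the even polynomials in $x_i$ of degree at most $2\nu_i$. This factor has dimension $1+\lfloor\nu_i\rfloor\ge1+\nu_i/4$.

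Group the other indices into disjoint blocks $A$ with $1\le\nu_A=\sum_{i\in A}\nu_i<2$, leaving a remainder whose total is less than 1. For each block take the span of $1$ and the unit vector

$$\chi_A=\sum_{i\in A}(\nu_i/\nu_A)^{1/2}\,(x_i^2-1)/\sqrt2.$$

This factor has dimension $2>e^{1/2}\ge\prod_{i\in A}(1+\nu_i/4)$. The corresponding product over the remainder is less than 2.

The tensor product of the factors thus has dimension at least $n\delta/2$. Let $W$ be the orthogonal complement of the constants in it, so that $\dim W\ge n\delta/4\ge N_0$.

Every unit vector $w\in W$ satisfies $\|\partial_iw\|_\gamma^2\le2\nu_i$. When $\nu_i\ge1$ this follows from the bound on the degree. When $i\in A$, write $w=w_0+\chi_Aw_1$ with $w_0,w_1$ free of the variables in $A$. Then $\|w_1\|_\gamma\le1$ and $\|\partial_iw\|_\gamma^2=2(\nu_i/\nu_A)\|w_1\|_\gamma^2$. For the remaining indices $\partial_iw=0$.

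Since $w$ is even in each coordinate, the matrix $\mathbf J$ of $p_w\phi$ is diagonal, and

$$J_{ii}\le8\kappa\nu_i=32\kappa\lambda_i/\delta.$$

Take $\kappa=\min(1/32,c_0/4)\,\delta$. Then every $p_w\phi$ lies in $\mathcal F(\lambda)$, and Lemma 4 proves (ii).

The last assertion follows because $k_n\le\log n$ when $\delta_n\le1$, while both bounds are of order 1 when $\delta_n>1$. □

## 6. Sample sizes for constrained estimators

We now show that neither the off-diagonal entries nor the recentring can be dispensed with.

**Theorem 4.** *Fix $0<\sigma<1$ and let $f$ be the density of* (1). *There are positive constants $C_\sigma$ and $c_\sigma$, depending only on $\sigma$, such that:*

(i) *For all $d\ge1$ and $n\ge2$, $\ R_n^{\mathrm{CV}}(\Theta_1)\le C_\sigma n^{-4/5}(\log n)^{2/5}+Cd^2n^{-1}\log n$.*

(ii) *Let $d\to\infty$ with $n\le\exp(c_\sigma d)$. With probability tending to one, $h^2(\hat f(\cdot;\theta),f)\ge c_\sigma$ simultaneously for all $\theta\in\Theta_0$ and for all $\theta\in\Theta_1$ with diagonal $\mathbf H$.*

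**Remark 1.** As the bound in (ii) is simultaneous, it applies to every data-driven selector over these two families, and even to one that knows $f$.

**Proof of Theorem 4.** The density has the form (5) with $k=1$ and $g$ a fixed normal mixture, for which $\Psi<\infty$. For $t\le1$ the normal tails of $g_t$ bound the integral in (6) by $C_\sigma n^{-1}(t^{-1}\log n)^{1/2}$. Take $t=(n^{-2}\log n)^{1/5}$ and apply Theorem 2(i) to obtain (i).

For (ii) it suffices to bound the total variation distance from below. The projection of $X$ on $u^\perp$ is standard normal in dimension $d'=d-1$. By Anderson's inequality, any ball of radius $r$ has probability at most $\mathbb P(\chi^2_{d'}\le r^2)$, for $X$ and for this projection. That probability is exponentially small in $d$ if $r^2/d$ is bounded by a constant less than 1.

Suppose first that $\mathbf H$ is diagonal, so that $u^T\mathbf Hu=\operatorname{tr}\mathbf H/d$. Fix $\sigma<\sigma_1<\sigma_2<1$.

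If $\operatorname{tr}\mathbf H\ge\sigma_1^2d$, compare characteristic functions at $tu$, where $t=\pi(1-\sigma^2)^{-1/2}$. That of $f$ has modulus $\exp(-\sigma^2t^2/2)$, and that of $\hat f$ has modulus at most $\exp(-\sigma_1^2t^2/2)$. The difference is a lower bound for $2\,\mathrm{TV}(\hat f,f)$.

If $\operatorname{tr}\mathbf H<\sigma_1^2d$, consider the union of the $n$ balls of radius $\sigma_2\sqrt d$ about the kernel centres. Its mass under $\hat f$ is at least $1-\sigma_1^2/\sigma_2^2$, by Markov's inequality. Its mass under $f$ tends to zero if $c_\sigma$ is small.

Now let $\theta\in\Theta_0$ and project on $u^\perp$. This gives a classical estimator with standard normal data $Y_i$ and some bandwidth matrix $\mathbf G$. If $\operatorname{tr}\mathbf G\le d'/4$, the preceding argument applies with balls of radius $(d'/2)^{1/2}$.

Otherwise let $Z\sim N(0,\mathbf G)$. Since $\mathbb E\|Z\|^4\le3(\operatorname{tr}\mathbf G)^2$, the Paley–Zygmund inequality gives $\mathbb P(\|Z\|^2\ge d'/8)\ge1/12$. By the symmetry of $Z$, for every $y$,

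$$\mathbb P(\|y+Z\|^2\ge\|y\|^2+d'/8)\ge1/24.$$

If $c_\sigma$ is small then, with probability tending to one, $\|Y_i\|^2\ge15d'/16$ for all $i$. On this event, which does not involve $\mathbf G$, the projected estimate gives mass at least $1/24$ to $\{y:\|y\|^2\ge17d'/16\}$. The true mass of that set tends to zero. □

## 7. Discussion

For Gaussian kernels and Hellinger loss, the two doubts raised in [13] have different answers. The number of entries in a full matrix is not a statistical obstacle, since choosing them costs the classical estimator at most a constant factor in any dimension. The curse of dimensionality affects that estimator at every density, but recentring can lift it when most directions are close to normal. The matrix (14) shows how. It uses a narrow kernel along directions with large excess Fisher information, and reverts to a normal fit along the others. A diagonal matrix cannot follow these directions in general, and in example (1) its disadvantage grows exponentially with $d$.

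Some gaps remain. The constant in Theorem 1(ii) is large, and we do not assert that the risk ratio tends to one. The bounds in Theorem 3 can differ by a factor of order $\log n$. This is minor in Remarks 1 and 3 of Section 5, but it matters when the eigenvalues decay so slowly that the rates are themselves logarithmic. We have not treated other kernels or integrated squared error.

Finally, the selector requires a global optimization in $O(d^2)$ variables, for which we give neither an efficient algorithm nor numerical results. Statistical query lower bounds for finding a hidden non-Gaussian direction [12] suggest that no method attains all of our bounds in time polynomial in $n$ and $d$. It would be useful to know the conditions under which a plug-in version of (14) does so.

## References

[1] Y. Baraud, L. Birgé, Rho-estimators revisited: general theory and applications, Ann. Statist. 46 (2018) 3767–3804.

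[2] L. Birgé, N. Magalhães, P. Massart, A new V-fold type procedure based on robust tests, arXiv:1506.04692, 2015.

[3] G. Biroli, M. Mézard, Kernel density estimators in large dimensions, arXiv:2408.05807, 2024.

[4] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller, In search of non-Gaussian components of a high-dimensional distribution, J. Mach. Learn. Res. 7 (2006) 247–282.

[5] J.E. Chacón, T. Duong, Multivariate Kernel Smoothing and Its Applications, CRC Press, Boca Raton, 2018.

[6] S. Chakraborty, D. Dunson, Factor-assisted density estimation: when ambient dimension enables oracle rates, arXiv:2610.20944, 2026.

[7] D. Conn, G. Li, An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression, Scand. J. Statist. 46 (2019) 735–764.

[8] T. Cui, X.T. Tong, A unified performance analysis of likelihood-informed subspace methods, Bernoulli 28 (2022) 2788–2815.

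[9] L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation, Springer, New York, 2001.

[10] L. Devroye, A. Mehrabian, T. Reddad, The minimax learning rates of normal and Ising undirected graphical models, Electron. J. Statist. 14 (2020) 2338–2361.

[11] L. Devroye, C.S. Penrod, Distribution-free lower bounds in density estimation, Ann. Statist. 12 (1984) 1250–1262.

[12] I. Diakonikolas, D.M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in: Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017, pp. 73–84.

[13] T. Duong, M.L. Hazelton, Convergence rates for unconstrained bandwidth matrix selectors in multivariate kernel density estimation, J. Multivariate Anal. 93 (2005) 417–433.

[14] P. Hall, J. Racine, Q. Li, Cross-validation and the estimation of conditional probability densities, J. Amer. Statist. Assoc. 99 (2004) 1015–1026.

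[15] T.S. Han, S. Verdú, Approximation theory of output statistics, IEEE Trans. Inform. Theory 39 (1993) 752–772.

[16] G. Hui, B.G. Lindsay, Projection pursuit via white noise matrices, Sankhyā B 72 (2010) 123–153.

[17] M.C. Jones, On correcting for variance inflation in kernel density estimation, Comput. Statist. Data Anal. 11 (1991) 3–15.

[18] M.C. Jones, Kernel density estimation when the bandwidth is large, Austral. J. Statist. 35 (1993) 319–326.

[19] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, Providence, 2001.

[20] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, in: Proc. 28th Conference on Learning Theory, 2015, pp. 1260–1285.

[21] T. Moriyama, On large bandwidth matrix values kernel smoothed estimators for multi-index models, arXiv:2603.03763, 2026.

[22] A. Samarov, A. Tsybakov, Aggregation of density estimators and dimension reduction, in: V. Nair (Ed.), Advances in Statistical Modeling and Inference, World Scientific, Singapore, 2007, pp. 233–251.

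[23] C.J. Stone, An asymptotically optimal window selection rule for kernel density estimates, Ann. Statist. 12 (1984) 1285–1297.

[24] S. Varet, C. Lacour, P. Massart, V. Rivoirard, Numerical performance of Penalized Comparison to Overfitting for multivariate kernel density estimation, arXiv:1902.01075, 2019.

[25] M.P. Wand, M.C. Jones, Comparison of smoothing parameterizations in bivariate kernel density estimation, J. Amer. Statist. Assoc. 88 (1993) 520–528.

[26] O. Zahm, T. Cui, K. Law, A. Spantini, Y. Marzouk, Certified dimension reduction in nonlinear Bayesian inverse problems, Math. Comp. 91 (2022) 1789–1835.
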